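\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\IP}{\textup{IP}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\gap}{\textup{gap}}
\newcommand{\supp}{\textup{supp}}
\newcommand{\cone}{\textup{cone}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

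\title[On the rarity of large gaps]{On the rarity of large gaps in contingency tables \\ with a bounded number of released margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The linear programming bounds on a cell of a contingency table can be arbitrarily far from the sharp integer bounds, even when only three marginal tables are released. O'Shea suggested that large gaps may nevertheless be rare among the feasible margins of a given sample size. We prove that they are, uniformly over all hierarchical models with at most $k$ released tables. For all but an $\varepsilon$ fraction of the feasible margins, both gaps at a given cell are at most a constant depending only on $k$ and $\varepsilon$, whatever the number of variables, their numbers of levels and the sample size. For large three-way tables whose sample size is much larger than the square of the rank of the model, both gaps at a given cell are zero for almost all margins.
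\end{abstract}

\maketitle

\section{Introduction}

An agency that publishes marginal tables of a confidential multi-way contingency table needs to know what they reveal about single cells. The standard audit finds the least and the greatest value that a cell can take in a non-negative integer table with the published margins, and treats the cell as exposed when the two are close. These are integer programs, and it is tempting to solve their linear relaxations instead. How much does the auditor lose by doing so?

For decomposable models the sharp bounds have explicit formulas \cite{DF}, but fractional extreme points appear as soon as the three two-way margins of a three-way table are released \cite{Cox}. The worst case is by now well studied. Ho\c{s}ten and Sturmfels \cite{HSt} gave a formula for the largest gap between the two kinds of bound, and Sullivant \cite{Sul} found gaps of size $2^{n-3}-1$ on $n$ binary variables. De Loera and Onn \cite{DO} showed that every bounded integer program, together with its relaxation, can be written as an $r\times c\times 3$ table with given two-way margins. So three released tables already allow arbitrarily large gaps.

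Much less is known about the typical case. Sullivant expected large gaps to be unexceptional in large sparse tables. O'Shea \cite{OSh} took the other side. He measured rarity by choosing a margin uniformly from the set $M(q)$ of margins of non-negative integer tables with total $q$, and showed that the margins from Sullivant's construction lie in a thin slice of $M(q)$. On the strength of small computations he suggested that large gaps may be rare in general; see also \cite{Wat}. The closest general result that we know is that of Oertel, Paat and Weismantel \cite{OPW}, who bound the distance between linear and integer optima for most right-hand sides of a fixed matrix. Their bounds involve the largest minor of the matrix, which is unbounded already for three-way tables. Average-case bounds such as \cite{AHO,BDHT} take the matrix itself to be random.

For a margin $\bb$ and a cell $x$, let $\IP^-_x(\bb)$ and $\IP^+_x(\bb)$ be the sharp integer lower and upper bounds, let $\LP^-_x(\bb)$ and $\LP^+_x(\bb)$ be their linear relaxations, and put
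\[
\gap_x(\bb)=\max\{\IP^-_x(\bb)-\LP^-_x(\bb),\ \LP^+_x(\bb)-\IP^+_x(\bb)\}.
\]
Our main result is that large gaps are rare whenever the number of released tables is bounded.

\begin{theorem}\label{thm:main}
For every $k$ and every $\varepsilon>0$ there is a constant $C(k,\varepsilon)$ with the following property. Take any hierarchical model with at most $k$ facets, on any number of variables with any numbers of levels. Then for every sample size $q$ and every cell $x$,
\[
\#\{\bb\in M(q):\gap_x(\bb)>C(k,\varepsilon)\}\ \le\ \varepsilon\,|M(q)|.
\]
\end{theorem}

A single model has a finite gap, so the content of the theorem is its uniformity. By \cite{DO} it fails for $k=3$ and $\varepsilon=0$.

The reason behind it is that typical bounds are decided locally. Fix a simplicial complex $\Delta$ on $[n]$ in which every variable lies in a face. Let the numbers of levels of the variables in a nonempty set $V$ tend to infinity, and keep the others fixed. For a face $T\subseteq V$, set the variables of $T$ to their values at $x$ and sum out those of $V\setminus T$. This leaves a table of fixed size, some of whose margins have been released. We call the problem of bounding its cell corresponding to $x$ the \emph{local problem} for $T$. Let $D$ be the rank of the full model.

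\begin{theorem}\label{thm:local}
In this situation suppose that $q/D\to\infty$. The following hold for all but an $o(1)$ fraction of the margins $\bb\in M(q)$.
\begin{enumerate}
\item If $V\notin\Delta$ then $\IP^-_x(\bb)=0$. If $V\in\Delta$ then $\IP^-_x(\bb)$ is the sharp integer lower bound in the local problem for $V$.
\item If moreover $q/D^2\to\infty$, then $\IP^+_x(\bb)$ is the least of the sharp integer upper bounds in the local problems.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:three}
Fix such a complex $\Delta$ on $n\ge3$ variables. Suppose that the third smallest number of levels tends to infinity and that $q/D^2\to\infty$. Then for all but an $o(1)$ fraction of $\bb\in M(q)$ we have $\gap_x(\bb)=0$, and $\IP^+_x(\bb)$ is the Fr\'echet bound, that is, the smallest released entry to which $x$ contributes.
\end{corollary}

For three-way tables the condition on the levels says only that the number of cells tends to infinity. So the corollary covers the $r\times c\times3$ tables of De Loera and Onn.

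In Section 2 we set up standard tables and local margins. In Section 3 we deduce the theorems from four propositions, which are verified in Sections 4 to 6. The proofs never describe the facets of the marginal cone. An entropy count finds the law of the margins near a cell, and a comparison with the growth of $|M(q)|$ shows that the local constraints are almost the only ones that matter. We close with some questions.

\section{Standard Tables And Local Margins}

A \emph{hierarchical model} is a simplicial complex $\Delta$ on $[n]$ with numbers of levels $d_1,\dots,d_n\ge2$. The $F$-margin is released for each $F\in\Delta$. The set of cells is $X=\prod_\nu\{0,\dots,d_\nu-1\}$, and we write $N=|X|$ and $d_F=\prod_{\nu\in F}d_\nu$. A \emph{table} is an element $\bu\in\N^X$, and $|\bu|$ is its total. Permutations of the levels preserve $M(q)$ and are transitive on cells. We refer to this as \emph{symmetry}.

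We use the usual baseline coordinates. Call a cell $p$ an \emph{anchor} if $\supp(p)\in\Delta$, and let $\tau$ be the set of anchors. For an anchor with support $F$, let $b_p$ be the entry $p_F$ of the $F$-margin. These numbers determine all released entries by inclusion--exclusion, so we identify a margin with $\bb=A\bu\in\Z^\tau$. Its coordinate at $p=0$ is the total, which we also write as $|\bb|$. Let $x|G$ be the cell $x$ with its coordinates outside $G$ set to zero. The columns $\ba_x$ of $A$ and the unit vectors $\be_p$ satisfy
\begin{equation}\label{eq:mobius}
\ba_x=\sum_{G\in\Delta,\ G\subseteq\supp(x)}\be_{x|G},\qquad
\be_p=\sum_{G\subseteq\supp(p)}(-1)^{|\supp(p)\setminus G|}\,\ba_{p|G}.
\end{equation}
Thus $\|\ba_x\|_1\le2^n$, and every $\bc\in\Z^\tau$ is $A\xi$ for a unique integer vector $\xi$ supported on $\tau$, with $\|\xi\|_1\le2^n\|\bc\|_1$. The rank is $D=|\tau|=\sum_{F\in\Delta}\prod_{\nu\in F}(d_\nu-1)$, as in \cite{HSu}. It lies between $\max_Fd_F$ and $2^n\max_Fd_F$.

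Put $H(q)=|M(q)|$ and $\mu=q/D$. Adding a fixed column shows that $H$ is non-decreasing. Let $\bb$ be uniform on $M(q)$. By symmetry each entry of the $F$-margin has mean $q/d_F$, so
\begin{equation}\label{eq:mean}
\E\,\LP^+_x(\bb)\le2^n\mu .
\end{equation}
Also, for any fixed table $\bv$ with $|\bv|\le q$,
\begin{equation}\label{eq:shift}
\P(\bb-A\bv\in\N A)=H(q-|\bv|)/H(q),
\end{equation}
and on this event $\bb-A\bv$ is uniform on $M(q-|\bv|)$.

Call a table \emph{standard} if it is the lexicographically smallest table with its margin. Each margin has exactly one standard table, and any table that is entrywise at most a standard table is standard. The next lemma is a version of the pigeonhole argument of Eisenbrand and Shmonin \cite{ES}.

\begin{lemma}\label{lem:support}
There are constants $\gamma_m$, depending only on $m\ge1$ and $n$, with $\gamma_m\to1$ as $m\to\infty$, such that a standard table has at most $\gamma_mD$ entries that are $\ge m$.
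\end{lemma}
\begin{proof}
Suppose that there are $s=\sigma D$ such entries, with $\sigma\ge1$. The $(m+1)^s$ tables supported on these cells with entries at most $m$ are standard. Their margins are therefore distinct vectors in $\N^\tau$, each of $1$-norm at most $2^nms$. Hence
\[
(m+1)^s\le\binom{2^nms+D}{D}\le\big(e(1+2^nm\sigma)\big)^D,
\]
so $(m+1)^{\sigma-1}\le2^ne\sigma$. Let $\gamma_m$ be the largest $\sigma$ satisfying this.
\end{proof}

\begin{lemma}\label{lem:smooth}
For $0\le t<q$ we have $H(q-t)\ge\big(1-\gamma_1Dt/(q-t)\big)H(q)$.
\end{lemma}
\begin{proof}
Give the weight $u_z-1$ to each pair $(\bu,z)$ in which $\bu$ is standard of total $q$ and $u_z\ge1$. The total weight is at least $(q-\gamma_1D)H(q)$. The map $(\bu,z)\mapsto(\bu-\be_z,z)$ is injective, and the weight of a pair is the $z$-entry of its image. So the total weight is at most $(q-1)H(q-1)$. This gives $H(q-1)\ge(1-\gamma_1D/q)H(q)$, which we iterate.
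\end{proof}

Now take $\Delta$ and $V$ as in Theorem~\ref{thm:local}. The variables in $V$ are \emph{large} and the others are \emph{small}. Let $Y$ be the set of cells of the small variables, a single point if there are none, and let $y(z)\in Y$ be the small part of a cell $z$. For a face $T\subseteq V$, let $A_T$ be the matrix of the model
\[
\Delta_T=\{G\subseteq[n]\setminus V:T\cup G\in\Delta\}
\]
on $Y$. Let $r_T$ be its rank and $\ba^T_y$ its columns, and put $S_T=\N A_T$.

Given values $i$ for the variables in $T$, the \emph{box} $(T,i)$ is the set of cells $z$ with $z_T=i$. Summing a table $\bu$ over the cells of this box with each given small part produces the \emph{slice} $\bu^{T,i}\in\N^Y$. The \emph{local margin} $\beta_{T,i}=A_T\bu^{T,i}\in S_T$ is a linear function of $\bb=A\bu$. If no coordinate of $i$ is zero, then $\beta_{T,i}$ is just a block of coordinates of $\bb$, namely those $b_p$ for which $p$ equals $i$ on $T$ and vanishes on $V\setminus T$. There are $n_T=\prod_{\nu\in T}(d_\nu-1)\sim d_T$ such blocks for each $T$, and together they partition the coordinates.

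We call our sequence of models and sample sizes a \emph{growing sequence} if $\mu\to\infty$ and all the limits
\[
\rho_T=\lim r_Td_T/D
\]
exist. They sum to $1$. Call $T$ \emph{critical} if $\rho_T>0$. A critical face is nonempty and is maximal among the faces contained in $V$. The coordinates in the blocks of critical faces are also called critical. The number $D_0$ of the other coordinates, which include $p=0$, is $o(D)$. Implied constants may depend on $\Delta$, $V$, the small levels and the $\rho_T$. \emph{With high probability} means with probability tending to $1$.

\begin{example}
Release the two-way margins of an $r\times c\times3$ table, with $r,c\to\infty$. Then $V=\{1,2\}$ is the only critical face and $D\sim rc$. If the table is $r\times r\times r$ instead, the critical faces are the three edges, each with $\rho_T=1/3$. In both cases the critical boxes are lines of the table, and their local margins are the line sums.
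\end{example}

\section{Rarity Via Local Margins}

Fix a growing sequence and a cell $x$. By symmetry we may assume that $y=y(x)$ is constant. For critical $T$, define a probability distribution on $S_T$ by
\[
Q_T(\beta)=Z_T^{-1}\exp(-\rho_T|\beta|/\mu).
\]
Let $W(\bb)$ be the least of the \emph{linear programming} upper bounds in the local problems for critical $T$. Then
\[
\IP^+_x\le\LP^+_x\le W\qquad\text{and}\qquad W(\bb+\ba_x)=W(\bb)+1 .
\]
The theorems rest on the following four propositions, in which $\bb$ is uniform on $M(q)$.

\begin{proposition}\label{pro:law}
The joint law of the local margins $\beta_{T,x_T}$, for $T$ critical, is within $o(1)$ of the product of the $Q_T$ in total variation.
\end{proposition}

\begin{proposition}\label{pro:upper}
For every $\varepsilon>0$ there is a $C$ such that, far enough along the sequence, $\P(W(\bb)-\IP^+_x(\bb)>C)\le\varepsilon$.
\end{proposition}

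\begin{proposition}\label{pro:lower}
If $V\notin\Delta$, then $\IP^-_x(\bb)=0$ with high probability. If $V\in\Delta$, then with high probability every $f\in\N^Y$ with $A_Vf=\beta_{V,x_V}$ is the slice $\bu^{V,x_V}$ of a table $\bu$ with margin $\bb$.
\end{proposition}

\begin{proposition}\label{pro:exact}
If $q/D^2\to\infty$, then with high probability $\IP^+_x(\bb)$ is the least of the integer upper bounds in the local problems for critical $T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Variables that lie in the same facets can be merged into one, so we may assume that $n\le2^k$. A variable that lies in no facet makes both lower bounds zero, and summing it out changes neither $M(q)$ nor the upper bounds. So we may assume that every variable lies in a face.

If the theorem fails, there is a sequence of models, sample sizes and cells whose $j$-th member has $\P(\gap_x>j)>\varepsilon$. Pass to a subsequence on which $\Delta$ is constant, each $d_\nu$ is constant or tends to infinity, and $\mu$ is bounded or tends to infinity. A fixed model has a finite gap \cite[Theorem 17.2]{Sch}, so some $d_\nu$ tends to infinity. Since $\gap_x\le\LP^+_x$, the bound \eqref{eq:mean} and Markov's inequality rule out bounded $\mu$. So a further subsequence is growing.

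Along it, Proposition~\ref{pro:upper} bounds the upper gap by a constant with probability at least $1-\varepsilon/2$. If $V\notin\Delta$, the lower gap is zero with high probability by Proposition~\ref{pro:lower}. If $V\in\Delta$, then with high probability $\IP^-_x$ is the local integer lower bound, while $\LP^-_x$ is always at least the local linear one. The lower gap is then at most the finite gap of the fixed model $\Delta_V$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:three}]
Every subsequence has a growing subsequence, so it is enough to treat growing sequences. Every local upper bound is at least $\IP^+_x$, whether or not its face is critical. So the theorem follows from Propositions~\ref{pro:lower} and~\ref{pro:exact}.

In the corollary there are at most two small variables along such a subsequence. For a model on at most two variables the linear and integer bounds agree, and the upper bound is the Fr\'echet bound. The local linear bounds are also valid for real tables, so the corollary follows from the theorem.
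\end{proof}

\section{The Law Of The Local Margins}

For large $t$, the number of elements of $S_T$ with total $t$ is a polynomial in $t$ of degree $r_T-1$, the Hilbert polynomial. Hence $Z_T$ is asymptotic to a constant times $\mu^{r_T}$, and under $Q_T$ we have
\[
\E|\beta|\sim r_T\mu/\rho_T\sim q/d_T,\qquad \E|\beta|^2=O(\mu^2).
\]
It follows that the entropy of $Q_T$ is $r_T\log\mu$ plus a constant plus $o(1)$. Let $Q$ be the product distribution on the critical coordinates that gives each block of $T$ the law $Q_T$, and let $\eta$ be its entropy. The first step is to show that there are nearly as many margins as the local constraints allow.

\begin{lemma}\label{lem:count}
$\log H(q)\ge\eta+(D_0-1)\log\mu-o(D)$.
\end{lemma}
\begin{proof}
Fix a small $\delta>0$. Define $Q'_T$, $Q'$ and $\eta'$ as above with $q'=(1-4\delta)q$ in place of $q$. Then $\eta'\ge\eta+D\log(1-4\delta)-o(D)$.

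We first realize random local margins approximately. For every critical box $(T,i)$ draw $\beta^*_{T,i}$ independently from $Q'_T$. Let $f_{T,i}$ be the vector of least Euclidean norm in $\{f\in\R^Y_{\ge0}:A_Tf=\beta^*_{T,i}\}$. By symmetry all its entries have the same mean, which is asymptotic to $q'/(d_T|Y|)$. Divide by this mean to obtain $g_{T,i}$, whose entries have mean $1$ and bounded second moments. Define a real table by
\[
w_z=\frac{q'}{N}\prod_{T\text{ critical}}g_{T,z_T}(y(z)).
\]
The entry of the slice $\bw^{T,i}$ at $y'\in Y$ is
\[
\frac{q'}{d_T|Y|}\;g_{T,i}(y')\;\theta,
\]
where $\theta$ is the average of $\prod_{T'\ne T}g_{T',z_{T'}}(y')$ over all values of $z_{V\setminus T}$, with $z_T=i$. The variable $\theta$ has mean $1$ and is independent of $g_{T,i}$. No other critical face is contained in $T$, so two terms of the average are independent when they differ in every coordinate of $V\setminus T$. Hence $\theta$ has variance $O(\sum_{\nu\in V}1/d_\nu)=o(1)$, and
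\[
\E\|\bw^{T,i}-f_{T,i}\|_1=o(\mu).
\]
Summing over the boxes of one critical face and using Chebyshev's inequality, we also get $|\bw|=q'+o(q)$ with high probability.

By Carath\'eodory's theorem some non-negative real table with at most $D$ nonzero entries has the same margin as $\bw$. Round it down to a table $\bu$. This changes the margin by at most $2^nD=o(q)$ in $1$-norm. Let $\beta^*$ be the vector of those $\beta^*_{T,i}$ in which $i$ has no zero coordinate, so that $\beta^*$ has law $Q'$. With high probability,
\begin{equation}\label{eq:approx}
|\bu|\le q'+\delta q\qquad\text{and}\qquad\|\beta^*-(A\bu)_{\rm crit}\|_1=o(q).
\end{equation}
Moreover $-\log Q'(\beta^*)$ is a sum of $O(D)$ independent terms of bounded variance, so it is $\eta'+o(D)$ with high probability. Therefore at least $\exp(\eta'-o(D))$ vectors $\beta^*$ admit a table $\bu$ satisfying \eqref{eq:approx}.

We now correct the error. For each such $\beta^*$, use \eqref{eq:mobius} to write $\beta^*-(A\bu)_{\rm crit}$, extended by zeros, as $A\xi$ with $\xi\in\Z^\tau$ and $\|\xi\|_1=o(q)$. Put $K=\lfloor\delta\mu\rfloor$, and define a table $\bv$ on the anchors by
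\[
v_p=K\big(1+\lfloor|\xi_p|/K\rfloor\big).
\]
Since $\sum_p\lfloor|\xi_p|/K\rfloor=o(D)$, there are only $\binom{D+o(D)}{D}=e^{o(D)}$ possibilities for $\bv$. Keep the $\beta^*$ that give the most popular one. For these, $\bu+\xi+\bv$ is non-negative and has total at most $q'+2\delta q+o(q)$. The critical coordinates of its margin are $\beta^*+(A\bv)_{\rm crit}$, and these are distinct for distinct $\beta^*$.

Finally, add any amount from $0$ to $K-1$ at each of the $D_0-1$ non-critical anchors $p\ne0$. Then add enough at the cell $0$ to make the total $q$. As critical faces are maximal, \eqref{eq:mobius} shows that these additions change no critical coordinate. Different choices give different margins, because the anchor columns are linearly independent. Hence
\begin{align*}
\log H(q)&\ge\eta'+(D_0-1)\log K-o(D)\\
&\ge\eta+(D_0-1)\log\mu+D\log(1-4\delta)-o(D).
\end{align*}
Let $\delta\to0$.
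\end{proof}

The passage from this count to a local limit is a standard use of relative entropy, as in \cite{Csi}.

\begin{proof}[Proof of Proposition~\ref{pro:law}]
Let $P$ be the law of the critical coordinates of $\bb$. A non-critical coordinate $b_p$ with support $F\ne\emptyset$ has mean $q/d_F$. So its entropy is at most
\[
\log\big(e(1+q/d_F)\big)\le\log\mu+\log(2eD/d_F).
\]
There are at most $d_F=o(D)$ such coordinates for each $F$, so the last terms add up to $o(D)$. The coordinate $b_0=q$ is constant. By subadditivity of entropy,
\begin{equation}\label{eq:entropy}
\log H(q)\le\textup{Ent}(P)+(D_0-1)\log\mu+o(D).
\end{equation}
Lemma~\ref{lem:count} now gives $\textup{Ent}(P)\ge\eta-o(D)$. Each block of $T$ has mean total $q/d_T$ under $P$, so $-\E_P\log Q=\eta+o(D)$. Therefore the relative entropy of $P$ with respect to $Q$ is $o(D)$.

Consider the cells with no large coordinate equal to zero. Each shares a critical box with at most a fraction $\sum_{T\text{ critical}}1/n_T=O(1/D)$ of them. So we can greedily choose $\Omega(D)$ of these cells, no two in a common critical box. Each chosen cell gives a tuple of local margins, and the tuples occupy disjoint sets of coordinates. By symmetry they all have the same law as the tuple at $x$. Relative entropy with respect to a product distribution is superadditive, so the tuple at $x$ has relative entropy $o(1)$ with respect to the product of the $Q_T$. Pinsker's inequality finishes the proof.
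\end{proof}

\section{Approaching The Local Upper Bound}

We begin by describing $W$ through the facets of the local cones. Let $j$ range over the pairs $(T,\ell)$ in which $T$ is critical and $\ell\ge0$ defines a facet of $\cone(A_T)$ not containing $\ba^T_y$, scaled so that $\ell(\ba^T_y)=1$. Define the \emph{slack} $s_j(\bb)=\ell(\beta_{T,x_T})$. Then
\[
W=\min_js_j\qquad\text{and}\qquad s_j(A\bu)=\sum_zc_j(z)u_z .
\]
Here the $c_j(z)$ vanish outside the union $\cB$ of the critical boxes containing $x$. Their nonzero values lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$.

The semigroup $S_T$ lies in $\cone(A_T)$ and contains every integer point of a translate of it. To see the latter, round down a real table with large entries and correct the bounded error by \eqref{eq:mobius}. Hence, under $Q_T$, the vector $\beta/\mu$ converges in law to the density proportional to $e^{-\rho_T|\beta|}$ on $\cone(A_T)$. By Proposition~\ref{pro:law} the $s_j/\mu$ converge jointly to limits $\sigma_j$, and
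\begin{equation}\label{eq:sigma}
\P(\min_j\sigma_j\ge t)=e^{-t},\qquad\P(\sigma_j\le t,\ \sigma_{j'}\le t)=O(t^2)\quad(j\ne j').
\end{equation}
For the first statement, translating $\cone(A_T)$ by $t\ba^T_y$ multiplies its measure by $e^{-\rho_Tt}$, and the $\rho_T$ sum to $1$. For the second, two linearly independent linear forms in a log-concave random vector have a bounded joint density.

For the next two lemmas we change the probability space. Let $\bb$ be uniform on $M^*(q)=\bigcup_{q'\le q}M(q')$, a set of size $H^*(q)$. Let $\bu$ be its standard table and put $R=q-|\bu|$. Choose the large part of $x$ uniformly and independently of $\bb$. By symmetry this does not affect the joint law of $R$ and the slacks.

For a cell $z$, let $R_z\le R$ be the largest $t$ such that $\bu+t\be_z$ is standard and has total at most $q$. Fix $m\ge1$ and call $z$ \emph{heavy} if $u_z\ge m$. Since standard tables are closed downwards, we have the following principle.
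\begin{itemize}
\item[$(*)$] Given $x$, the other entries of $\bu$, and that $z$ is heavy, $u_z$ is uniform on the integers from $m$ to the known value $u_z+R_z$. In particular $u_z-m$ and $R_z$ have the same conditional law.
\end{itemize}

\begin{lemma}\label{lem:free}
\begin{enumerate}
\item $R/\mu$ converges in law to an exponential variable of mean $1$. The $s_j/\mu$ converge jointly with it to the $\sigma_j$, which are independent of it.
\item For fixed $m$, we have $\E\sum_{z\text{ heavy}}(R-R_z)\le(\gamma_m-1+o(1))\,q$.
\item $H^*(q)\sim\mu H(q)$, and $H(q-t)/H(q)=e^{-t/\mu}+o(1)$ for $0\le t=O(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The events $R\ge t$ and $\IP^+_x(\bb)\ge t$ both have probability $H^*(q-t)/H^*(q)$. So $R$ has the same law as $\IP^+_x(\bb)$. Put $t_0=\lceil2^{n+1}\mu\rceil$. By \eqref{eq:mean} and Markov's inequality, $H^*(q'-t_0)\le H^*(q')/2$ for every $q'\le q$. Hence $R/\mu$ has uniformly exponential tails, and in particular $|\bb|\sim q$ with high probability. Proposition~\ref{pro:law} holds for every sequence of sample sizes asymptotic to $q$. Applying it conditionally on $|\bb|$ gives the convergence of the slacks and their asymptotic independence from $R$. Since $\IP^+_x\le W$, it follows from \eqref{eq:sigma} that every limit law of $R/\mu$ is stochastically dominated by the exponential law of mean $1$.

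In the other direction, $(*)$ and Lemma~\ref{lem:support} give
\[
\E\sum_{z\text{ heavy}}R_z=\E\sum_{z\text{ heavy}}(u_z-m)\ge q-\E R-m\gamma_1D=(1-o(1))\,q .
\]
Therefore
\[
0\le\E\sum_{z\text{ heavy}}(R-R_z)\le\gamma_mD\,\E R-(1-o(1))\,q .
\]
Letting $m\to\infty$ shows that $\liminf\E R/\mu\ge1$. Together with the domination and the tail bound, this forces $R/\mu$ to converge to the exponential law, with $\E R\sim\mu$. This proves (1), and the last display then gives (2).

Finally, $\P(R=t)=H(q-t)/H^*(q)$ is non-increasing in $t$. By Lemma~\ref{lem:smooth} it changes by a factor $1-O(\delta)$ over an interval of length $\delta\mu$, as long as $t=O(\mu)$. So (1) implies $\mu\,\P(R=t)=e^{-t/\mu}+o(1)$ in that range, which is (3).
\end{proof}

So far we have information only on the scale $\mu$. Part (2) lets us carry it down to a constant scale. It says that heavy entries can be varied almost freely, so a small slack is usually due to a single heavy cell. We may then lower that one entry without leaving the standard tables.

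\begin{lemma}\label{lem:shrink}
For every $\varepsilon>0$ there are arbitrarily large constants $C$ such that, far enough along the sequence, $\P(W\le C)\ge(1-\varepsilon)C/\mu$.
\end{lemma}
\begin{proof}
We choose a small $\delta$, then large integers $m$ and $L$, then a large $C$, and finally go far along the sequence. Implied constants do not depend on these choices.

Let $\cE$ be the event that $\bu$ has at most $L$ nonzero entries in $\cB$ and that $R-R_z\le\delta\mu$ for every heavy $z\in\cB$. A given cell lies in $\cB$ with probability $O(1/D)$, independently of $\bu$. By Lemma~\ref{lem:support}, Lemma~\ref{lem:free}(2) and Markov's inequality, $\cE$ fails with probability at most
\[
O(1/L)+O\big((\gamma_m-1+o(1))/\delta\big).
\]
Choose $m$ and $L$ so that this is at most $\delta^2$.

Let $\cF_j$ be the event that at least two heavy cells have $c_j>0$. We claim that
\begin{equation}\label{eq:two}
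\P(\cF_j,\ s_j\le\delta\mu)=O(\delta^{3/2}).
\end{equation}
On $\cF_j$, let $z$ and $z'$ be the first two such cells in a fixed order. The event $\cF_j$ and these two cells depend only on $x$ and the set of heavy cells, so $(*)$ applies to each of them. Put $a=\kappa\delta\mu$, so that $s_j\le\delta\mu$ implies $u_z,u_{z'}\le a$. By $(*)$ for $z'$,
\[
\P(\cF_j,\ u_{z'}\le a)=\P(\cF_j,\ R_{z'}\le a-m)\le\P(R\le a+\delta\mu)+\delta^2=O(\delta).
\]
By $(*)$ for $z$,
\[
\P\big(\cF_j,\ u_{z'}\le a,\ u_z\le a,\ u_z+R_z\ge\sqrt\delta\,\mu\big)\le\frac{a}{\sqrt\delta\,\mu}\,\P(\cF_j,\ u_{z'}\le a)=O(\delta^{3/2}).
\]
If instead $u_z+R_z<\sqrt\delta\,\mu$ and $\cE$ holds, then $R\le2\sqrt\delta\,\mu$. By Lemma~\ref{lem:free}(1), this and $W\le\delta\mu$ occur together with probability $O(\delta^{3/2})$. This proves \eqref{eq:two}.

Take $C>\kappa(L+1)m$. Let $\cG$ be the event that $\cE$ holds and that, for some $j$,
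\[
C<s_j\le\delta\mu,\qquad s_{j'}>2\kappa^2\delta\mu\ \text{ for all }j'\ne j,\qquad\cF_j\text{ fails}.
\]
By \eqref{eq:sigma} and \eqref{eq:two}, $\P(\cG)\ge\delta-O(\delta^{3/2})$. On $\cG$, the cells that are not heavy contribute at most $\kappa Lm<C$ to $s_j$. So exactly one heavy cell $z$ has $c_j(z)>0$.

Fix $x$, and sort the tables in $\cG$ into classes according to $j$, $z$ and the entries away from $z$. A class has at most $\delta\mu/c_j(z)$ members. Given a class, replace $u_z$ by any integer $t$ with
\[
m\le t\le(C-\kappa Lm)/c_j(z).
\]
There are at least $(C-\kappa(L+1)m)/c_j(z)$ choices. Since $s_j>C$ on the class, each choice lowers $u_z$, so the new table is standard and has total at most $q$. In the new table $s_j\le C$, every other slack exceeds $\kappa^2\delta\mu>C$, and $z$ is still the only heavy cell with $c_j(z)>0$. So the new table determines its class. Comparing the two counts and averaging over $x$ gives
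\[
\P(W\le C)\ge\frac{C-\kappa(L+1)m}{\delta\mu}\,\P(\cG)\ge\big(1-O(\sqrt\delta)\big)\,\frac{C-\kappa(L+1)m}{\mu}.
\]
This suffices when $\delta$ is small and $C$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
Let $x$ be fixed again and take $C$ from Lemma~\ref{lem:shrink}. By that lemma and Lemma~\ref{lem:free}(3), at least $(1-\varepsilon-o(1))\,C\,H(q)$ margins $\bc\in M^*(q)$ have $W(\bc)\le C$. Send each to $\bb=\bc+t\ba_x\in M(q)$, where $t=q-|\bc|$. Then
\[
W(\bb)\ge\IP^+_x(\bb)\ge t\ge W(\bb)-C .
\]
So each $\bb$ arises at most $C+1$ times, and those that arise have $W(\bb)-\IP^+_x(\bb)\le C$. They form a fraction at least $(1-\varepsilon-o(1))\,C/(C+1)$ of $M(q)$. As $\varepsilon$ is arbitrary and $C$ may be taken large, we are done.
\end{proof}

\section{Attaining The Local Bounds}

We return to $\bb$ uniform on $M(q)$. The exact statements use an idea familiar from absorption arguments in combinatorics. By \eqref{eq:shift} we can usually set aside a small fixed table in advance, and later spend it on repairing an approximate solution.

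\begin{proof}[Proof of Proposition~\ref{pro:lower}]
If $V\notin\Delta$, then every face omits a large variable, so $D/N\to0$. A cell with a positive integer lower bound lies in the support of the standard table. By symmetry and Lemma~\ref{lem:support}, $\P(\IP^-_x>0)\le\gamma_1D/N\to0$.

Now let $V\in\Delta$. Then $V$ is the only critical face and $\rho_V=1$. Put $i=x_V$ and $\beta=\beta_{V,i}$. Choose $i'$ differing from $i$ in every coordinate, and consider the $2^{|V|}$ boxes indexed by the vertices of the cube $\prod_{\nu\in V}\{i_\nu,i'_\nu\}$. Fix a small $\delta$ and put $K=\lceil\delta\mu\rceil$. Let $\bv$ equal $|Y|K$ on every cell of these boxes other than $(V,i)$, and $0$ elsewhere.

By \eqref{eq:shift} and Lemma~\ref{lem:smooth}, $\bb'=\bb-A\bv$ lies in $\N A$ with probability $1-O(\delta)$. It is then uniform on $M(q')$ for some $q'\sim q$, and its local margin at $(V,i)$ is still $\beta$. Condition on this. By Markov's inequality, $|\beta|\le\mu/\delta$ with probability $1-O(\delta)$.

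Consider a table $\bw$ on the box $(V,i)$ whose entries are multiples of $K$ and whose total is at most $\mu/\delta$. The event $\bb'-A\bw\in\N A$ is contained in the event $\beta-A_V\bw\in S_V$. Both have probability $e^{-|\bw|/\mu}+o(1)$, the first by Lemma~\ref{lem:free}(3) and the second by Proposition~\ref{pro:law}. For fixed $\delta$ there are boundedly many such $\bw$. So with high probability the second event implies the first for all of them.

Suppose that all this holds, and let $f\in\N^Y$ satisfy $A_Vf=\beta$. Round its entries down to multiples of $K$ to get $\bw$. Then $\bb'$ is the margin of a table $\bu'$ whose slice $f'$ at $(V,i)$ is at least $\bw$. Since $|f'|=|f|$, the vectors $f-\bw$ and $f'-\bw$ both have total at most $|Y|K$. So $g=f-f'$ satisfies $A_Vg=0$ and $\|g\|_\infty\le|Y|K$.

Let $\hat g$ be $\pm g$ on the boxes of the cube, with checkerboard signs and with $+g$ on $(V,i)$. Its $F$-margin vanishes for every $F\in\Delta$. This follows from the signs if $V\not\subseteq F$, and from $A_Vg=0$ if $V\subseteq F$. Hence $\bu'+\bv+\hat g$ is a non-negative table with margin $\bb$ and slice $f$. The probability of failure is $O(\delta)+o(1)$, and $\delta$ is arbitrary.
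\end{proof}

For the last proposition we use the \emph{Graver basis} of $A_T$. It is a finite subset of the integer kernel such that every integer kernel vector is a sum, without cancellation in any coordinate, of its elements \cite{Gra}.

\begin{proof}[Proof of Proposition~\ref{pro:exact}]
By symmetry, assume that no large coordinate of $x$ is zero. Let $W_\Z\le W$ be the least of the integer upper bounds in the local problems for critical $T$. Let $\bv$ be the indicator of the anchors outside $\cB$.

\smallskip
\noindent{\bf Claim:} \emph{There is a constant $K\in\N$ such that, if $\bc\in\N A$ and $t=W_\Z(\bc)$, then $\bc-t\ba_x+KtA\bv\in\N A$.}
\smallskip

Let $\bu$ be a table with margin $\bc$. Fix a critical $T$ and put $f=\bu^{T,x_T}$. Some $f'\in\N^Y$ with $A_Tf'=A_Tf$ has $f'(y)\ge t$. Decompose $f'-f$ into Graver elements without cancellation. Keeping at most $t$ of them, we get a kernel vector $g_T$ with
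\[
\|g_T\|_1=O(t),\qquad f+g_T\ge0,\qquad g_T(y)\ge0,\qquad f(y)+g_T(y)\ge t .
\]
Let $h_T$ be the negative part of $g_T$ plus $\min\{f(y),t\}\,\be_y$. Then $0\le h_T\le f$ and $h_T+g_T\ge t\be_y$.

Choose a table $\bu^\circ\le\bu$ of total $O(t)$ whose slice at $(T,x_T)$ is at least $h_T$ for every critical $T$. The local margin of $A\bu^\circ-t\ba_x$ at $(T,x_T)$ is then $A_Tf_T$ for some $f_T\in\N^Y$ of total $O(t)$. Regard $f_T$ as a table on the cells that agree with $x$ on $T$ and vanish on $V\setminus T$. These cells lie in no other critical box containing $x$. So
\[
\bc'=A\bu^\circ-t\ba_x-\sum_TAf_T
\]
has $1$-norm $O(t)$ and vanishes on the critical blocks $(T,x_T)$.

By \eqref{eq:mobius}, $\bc'=A\xi$ with $\xi\in\Z^\tau$ and $\|\xi\|_1=O(t)$. Moreover $\xi$ vanishes on $\cB$. Indeed, if $p|G$ lies in the critical box $(T,x_T)$, then $p$ agrees with $x$ on $T$. By maximality of $T$, the anchor $p$ then belongs to the block $(T,x_T)$, where $\bc'$ is zero. For a large enough constant $K$, the table
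\[
(\bu-\bu^\circ)+\sum_Tf_T+(\xi+Kt\bv)
\]
is therefore non-negative, and it has the claimed margin.

Now fix $C\in\N$. We have $|\bv|\le D=o(\mu)$. So by \eqref{eq:shift} and Lemma~\ref{lem:smooth}, $\bb'=\bb-KCA\bv$ lies in $\N A$ with high probability. It is then uniform on $M(q')$ with $q'\sim q$, and $W_\Z(\bb')=W_\Z(\bb)$. By Proposition~\ref{pro:upper}, if $C$ is large enough then
\[
t=W_\Z(\bb')-\IP^+_x(\bb')\le C
\]
with probability at least $1-\varepsilon$. The claim, applied to $\bc=\bb'-\IP^+_x(\bb')\,\ba_x$, then gives $\bb-W_\Z(\bb)\,\ba_x\in\N A$. That is, $\IP^+_x(\bb)=W_\Z(\bb)$. As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Closing Remarks}

The proof also counts the feasible margins. Non-negativity of relative entropy gives $\textup{Ent}(P)\le\eta+o(D)$, so by \eqref{eq:entropy} the bound in Lemma~\ref{lem:count} is an equality up to $o(D)$. For example, for the two-way margins of $r\times r\times r$ tables, with $r\to\infty$ and $q/D\to\infty$,
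\[
|M(q)|=(q/D)^{D-1}\,(3e+o(1))^{D}.
\]

Our results have limits. They concern one cell at a time. The constant $C(k,\varepsilon)$ comes from a compactness argument, and we have no estimate for its growth with $k$. In particular Theorem~\ref{thm:main} does not contain the theorem of \cite{OSh}, since Sullivant's models have a growing number of facets. We have also used the uniform distribution on $M(q)$ throughout, and the margins of a multinomial sample are distributed quite differently. Finally, the condition $q/D^2\to\infty$ enters only because the last proof sets aside some mass at nearly every anchor.

\begin{question}
\textup{(1)} Does Theorem~\ref{thm:local}(2) hold whenever $q/D\to\infty$?
\textup{(2)} For fixed $k$, can $C(k,\varepsilon)$ be taken polynomial in $1/\varepsilon$?
\textup{(3)} Does Theorem~\ref{thm:main} hold for the margins of $q$ independent uniformly distributed observations?
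\end{question}

\end{document}
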